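# Schedule-free convergence rates for conclique-based Gibbs samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The conclique-based Gibbs sampler for a Markov random field (MRF) is known to be Harris ergodic when the joint support is a product set and the $Q$ concliques are updated in a fixed cycle. We strengthen this to an explicit total variation bound that holds for all update schedules simultaneously. A schedule may leave a conclique untouched for arbitrarily long, and the product support condition is replaced by a necessary and sufficient connectedness condition. The bound involves only the number of completed rounds, the convergence rate of the cyclic sampler, and the tail $\eta(K)$ of a conditional density ratio. If $\eta(K)=o(K^{-(Q-1)})$, all schedules converge at one common geometric rate. This threshold is sharp for every $Q\ge2$. The main tool is a maximal inequality for arbitrary products of Gibbs updates, which also shows that such products converge almost everywhere.

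## 1 Introduction

An MRF model is specified through the conditional distribution of each observation given its neighbors, so it is naturally simulated by Gibbs sampling. Kaplan, Kaiser, Lahiri and Nordman (2018), hereafter [KKLN], speed up this simulation by splitting the sites into $Q$ concliques, or sets of mutual non-neighbors, and redrawing a whole conclique in one step. Their Theorem 1 states that this conclique-based Gibbs sampler (CGS) converges in total variation from every initial state, provided the support is a product over concliques. They also obtain geometric rates for several models with two concliques.

That theorem gives no rate, and it concerns one repeated order of updates. Other orders arise when some concliques are cheaper than others, or when updates are issued by processors of varying speed. It is natural to measure time in *rounds*, a round ending once every conclique has been visited. A round may then be arbitrarily long. Its extra updates are not obviously harmless, since products of finitely many conditional expectations can diverge when taken in an irregular order.

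In this paper, we give convergence rates that do not depend on the schedule. Theorem 1 bounds the error of the worst schedule after $m$ rounds, and contains the theorem of [KKLN]. Theorem 2 gives a common geometric rate for all schedules under a sharp tail condition, for any number of concliques. Both rest on Theorem 3, which bounds the pointwise oscillation of an evolving density by the variance it loses, with a constant independent of the number and order of updates.

Section 2 sets up the model. Section 3 describes the sampler and states the results. Section 4 treats a class of models with strong dependence and hard constraints, and shows that the tail condition is sharp. Section 5 concludes, and the Appendix contains the proofs of the theorems.

### 1.1 Other convergence results

For the cyclic Gibbs sampler, conditions for ergodicity are given by Roberts and Smith (1994) and Tierney (1994); Forré (2026) gives a recent treatment for positive densities. The connectedness condition used below is the trivial intersection condition of Berti, Pratelli and Rigo (2008), who showed that it characterizes ergodicity with two components. Geman and Geman (1984) allow any schedule that visits each site infinitely often, for finite models with strictly positive probabilities. Their argument needs conditional probabilities that are bounded below.

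Schervish and Carlin (1992) and Liu, Wong and Kong (1995) derive geometric rates for the cyclic sampler from a Hilbert–Schmidt condition, and the cyclic case of Theorem 2 is close to their results. Chlebicka, Łatuszyński and Miasojedow (2025) transfer a spectral gap between the random scan and all cyclic orders. Blanca and Rafid (2026) obtain optimal mixing for all cyclic orders from entropy tensorization. Gaitonde and Mossel (2024) treat general update sequences, but their bound deteriorates as a round becomes longer.

Gibbs updates are orthogonal projections (cf. Diaconis, Khare and Saloff-Coste 2010). Arbitrary products of finitely many projections converge weakly (Amemiya and Ando 1965), but need not converge in norm (Paszkiewicz 2012; Kopecká and Müller 2014). Divergence also occurs for conditional expectations, except on purely atomic spaces (Lan, Hu and Sun 2019). Almost everywhere convergence is known for periodic products (Burkholder and Chow 1961; Delyon and Delyon 1999).

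Norm inequalities of the type in Theorem 3 are due to Sakai (1995), with a constant depending on the gaps between visits, and to Kirchheim, Kopecká and Müller (2009), with a constant depending on the dimension of the space. Our induction on the number of projections follows a familiar pattern (cf. Bauschke 1995). Unlike Bauschke, we assume nothing about the angles between subspaces.

## 2 MRF models and concliques

### 2.1 MRF formulation

Let $Y(\boldsymbol s_1),\dots,Y(\boldsymbol s_n)$ be real random variables whose joint distribution $\pi$ has a finite density $p$ with respect to a product $\mu=\mu_1\otimes\dots\otimes\mu_n$ of $\sigma$-finite measures. The support is $\mathcal X=\{p>0\}$. For a set $U$ of sites, write $x_U$ and $x_{-U}$ for the coordinates inside and outside $U$, and put
$$
Z_U(x)=\int p(y_U,x_{-U})\,\mu_U(dy_U).
$$
When $0<Z_U(x)<\infty$, let $\pi_U(x,\cdot)$ be the distribution that keeps $x_{-U}$ and draws $y_U$ from the density $p(y_U,x_{-U})/Z_U(x)$. If $U$ contains all sites, then $\pi_U(x,\cdot)=\pi$.

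We write $\|\cdot\|$ for the norm of $L^2(\pi)$, and $\|\nu-\pi\|_{TV}=\sup_A|\nu(A)-\pi(A)|$.

### 2.2 Concliques

Let $\mathcal C_1,\dots,\mathcal C_Q$, $Q\ge2$, be concliques partitioning the sites. Updating $\mathcal C_\ell$ means applying $P_\ell=\pi_{\mathcal C_\ell}$, which amounts to independent draws from the single-site conditionals. Our proofs apply to any partition of the sites, so they include the single-site sampler with $Q=n$.

For the sampler to be defined on $\mathcal X$, we assume that $Z_{\mathcal C_\ell}>0$ on $\mathcal X$. On the $\pi$-null set where $Z_{\mathcal C_\ell}=\infty$, the update may use any $\mu_{\mathcal C_\ell}$-density that keeps the state in $\mathcal X$. On $L^2(\pi)$, the kernel $P_\ell$ is the conditional expectation given $x_{-\mathcal C_\ell}$.

A state $x\in\mathcal X$ is *regular* if $0<Z_U(x)<\infty$ for every union $U$ of concliques. Almost every state is regular.

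Let $\mathcal I$ be the $\sigma$-field of sets $A$ such that $P_\ell1_A=1_A$ almost everywhere for every $\ell$. The support is *connected* if every set in $\mathcal I$ has probability $0$ or $1$. A product support $\mathcal X_1\times\dots\times\mathcal X_Q$, as assumed in [KKLN], is connected. Indeed, $\pi$ is then equivalent to a product measure, and Fubini's theorem shows that a function which does not depend on any one factor is constant.

### 2.3 Measuring dependence

For a nonempty union $U$ of concliques other than $\mathcal C_\ell$, define
$$
\rho_{U,\ell}(x)=\frac{p(x)\,Z_{U\cup\mathcal C_\ell}(x)}{Z_U(x)\,Z_{\mathcal C_\ell}(x)},
$$
with $\rho_{U,\ell}(x)=\infty$ unless all four factors are positive and finite. This is the factor by which observing $x_U$ changes the conditional density of $x_{\mathcal C_\ell}$ given the remaining coordinates. Put
$$
\eta(K)=\max_{U,\ell}\ \pi(\rho_{U,\ell}>K),\qquad K\ge1 .
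$$
In every model, $\eta(K)\to0$ as $K\to\infty$.

The mean of $\log\rho_{U,\ell}$ is a conditional mutual information. If all these means are at most $I$, then $\eta(K)\le(I+1)/\log K$ for $K>1$, because $\int\rho_{U,\ell}^{-1}\,d\pi\le1$.

## 3 Conclique-based Gibbs sampling under arbitrary schedules

### 3.1 Method of simulation

A *schedule* is a sequence $\ell_1,\ell_2,\dots$ in $\{1,\dots,Q\}$. It is *fair* if each value occurs infinitely often.

**Scheduled CGS Algorithm:**

A. Choose a schedule and an initial state $X_0\in\mathcal X$.

B. For $t=1,2,\dots$, obtain $X_t$ from $X_{t-1}$ by redrawing the observations in $\mathcal C_{\ell_t}$ from their conditional distributions.

A *word* $w=(\ell_1,\dots,\ell_N)$ is a finite schedule, and its transition kernel is $P_w=P_{\ell_1}\cdots P_{\ell_N}$. A word is *complete* if it contains all $Q$ letters. Let $\mathcal W_m$ be the set of concatenations of $m$ complete words, with no restriction on their lengths. The error of the worst schedule after $m$ rounds is
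$$
\Delta_m(x)=\sup_{w\in\mathcal W_m}\|P_w(x,\cdot)-\pi\|_{TV}.
$$
The sampler of [KKLN] has kernel $P=P_1\cdots P_Q$, and its average error after $j$ iterations is
$$
\beta(j)=\int\|P^j(x,\cdot)-\pi\|_{TV}\,\pi(dx).
$$

### 3.2 Theoretical properties

We use a weak Poincaré function in the sense of Röckner and Wang (2001),
$$
\alpha(s)=\sup_{0\le h\le1}\Big\{\operatorname{Var}_\pi(h)-s\max_\ell\|h-P_\ell h\|^2\Big\},\qquad s\ge1 .
$$
Put $\Lambda_K=(210Q)^{2Q}K^{Q^2}$ and $b=(3Q)^{2Q}$, and define
$$
R(m)=\inf_{s,K\ge1}\Big\{\exp\Big(-\frac m{s\Lambda_K}\Big)+\alpha(s)+b\,s\,\eta(K)\Big\}^{1/2}.
$$

**Theorem 1.**

(a) *For every initial distribution $\nu$ on $\mathcal X$, and all $m\ge1$ and $L\ge1$,*
$$
\sup_{w\in\mathcal W_m}\|\nu P_w-\pi\|_{TV}\le(\nu-L\pi)^+(\mathcal X)+L\,R(m).\tag{1}
$$
*Moreover, $\alpha(2Q^2j^2)\le2\beta(j)$ for every $j\ge1$.*

(b) *If the support is connected, then $R(m)\to0$, and $\Delta_m(x)\downarrow0$ at every regular $x$. From every $x\in\mathcal X$, regular or not, each fair schedule converges monotonically to $\pi$ in total variation, and almost surely visits each set of positive probability infinitely often. If the support is not connected, no schedule converges to $\pi$ from almost every state.*

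(c) *If $\beta(j)=O(j^{-a})$ and $\eta(K)=O(K^{-a})$ for some $a>0$, then $\int\Delta_m\,d\pi=O(m^{-c})$ for some $c=c(a,Q)>0$.*

Part (b), applied to a product support and the cyclic schedule, is Theorem 1 of [KKLN]. Part (a) shows that $Q$, $\beta$ and $\eta$ alone control every schedule. In particular, the bound is uniform over all models with the same $Q$, a common bound on $\beta$, and bounded conditional mutual informations.

When $\eta$ decays quickly enough, no assumption on the cyclic rate is needed.

**Theorem 2.** *Suppose that the support is connected and that*
$$
\limsup_{K\to\infty}K^{Q-1}\eta(K)<\frac1{16Q}.\tag{2}
$$
*Then there are a constant $r<1$ and a function $G\in L^1(\pi)$ such that*
$$
\operatorname{Var}_\pi(P_wh)\le r^2\operatorname{Var}_\pi(h)
$$
*for every complete word $w$ and every $h\in L^2(\pi)$, and*
$$
\Delta_m(x)\le G(x)\,r^m\qquad\text{for all }x\in\mathcal X,\ m\ge1 .
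$$
*For every $Q\ge2$, there is a model with product support and $\eta(K)=O(K^{-(Q-1)})$ whose cyclic sampler is not geometrically ergodic.*

Condition (2) holds if each $\rho_{U,\ell}$ has a finite moment of order $Q-1$ under $\pi$. For $Q=2$, this moment condition is the classical Hilbert–Schmidt condition.

The last result concerns the evolution of densities. If $X_0$ has density $h_0$ with respect to $\pi$, then, by reversibility, $X_t$ has density
$$
h_t=P_{\ell_t}h_{t-1}.
$$
We use this recursion for any $h_0\in L^1(\pi)$.

**Theorem 3.** *For each $K\ge1$ there is a set $\mathcal B_K$, with $\pi(\mathcal B_K)\le b\,\eta(K)$, such that*
$$
\int_{\mathcal B_K^c}\ \max_{0\le t,t'\le N}|h_t-h_{t'}|^2\,d\pi\ \le\ \Lambda_K\big(\|h_0\|^2-\|h_N\|^2\big)\tag{3}
$$
*for every word $(\ell_1,\dots,\ell_N)$ and every $h_0\in L^2(\pi)$. Consequently, for every schedule and every $h_0\in L^2(\pi)$, the sequence $h_t$ converges almost everywhere and in $L^2(\pi)$. For a fair schedule, the limit is $E_\pi(h_0\mid\mathcal I)$.*

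The exceptional set depends on neither the word nor the function, and no connectedness is assumed.

The idea of the proof is as follows. By induction, one round changes $h_t$ only slightly when little variance is lost. The values at states one sweep away from $x$ therefore follow the value at $x$ at all times, and these states have positive total probability. A long drift of $h_t(x)$ would carry this probability through every intermediate value. That is impossible, because the distribution of $h_t$ changes little when little variance is lost.

## 4 Illustrations

### 4.1 Strong dependence with hard constraints

Let the $\mu_i$ be probability measures and let $p\propto1_{\mathcal X}e^H$. Suppose that $\mathcal X$ is a finite union of measurable rectangles of positive $\mu$-measure, that the support is connected, and that
$$
\int e^{k|H|}\,d\mu<\infty\qquad\text{for every }k>0 .
$$
This includes the auto-models $H(x)=\sum_{i<j}\theta_{ij}x_ix_j$, on any graph and with any coefficients, whenever $\int e^{ky^2}\mu_i(dy)<\infty$ for all $k$. Examples are bounded observations, and reference densities proportional to $e^{-|y|^\gamma}$ with $\gamma>2$.

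For $k\ge1$, Jensen's inequality gives $\int Z_U^k\,d\mu\le\int p^k\,d\mu<\infty$. On one of the rectangles $B$, the function $Z_U$ is at least a constant times the average of $e^H$ over $B_U$. Jensen's inequality therefore also gives $\int_BZ_U^{-k}\,d\mu<\infty$.

By Hölder's inequality, each $\rho_{U,\ell}$ has moments of all orders under $\pi$. Theorem 2 thus gives one geometric rate for all schedules, for any number of concliques and any strength of dependence.

### 4.2 A model at the threshold

We now prove the last assertion of Theorem 2. Take $Q$ sites, each its own conclique, with values in $\{0,1,2,\dots\}$ and $\mu_i\{j\}=\lambda_j=2^{-j-1}$. Let $z_j=(j,\dots,j)$ for $j\ge1$, and let $1\ge\epsilon_1\ge\epsilon_2\ge\cdots$ be positive numbers tending to zero. Let $p\propto g$, where:

- $g(z_j)=1/\lambda_j$;
- $g(y)=\epsilon_j$ if $y$ differs from $z_j$ in exactly one coordinate, using the largest such $j$ when there are two;
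- $g(y)=1$ otherwise.

Every state has positive probability, so the support is a product.

The $\mu$-average of $g$ over any nonempty set of coordinates lies in $[1/2,2]$. For the upper bound, $g\le1$ away from the points $z_j$, and these points contribute at most $1$. For the lower bound, it suffices to average over one coordinate. If all the other coordinates equal some $j\ge1$, then $z_j$ contributes $1$. Otherwise the value $0$ contributes $1/2$.

It follows that $\rho_{U,\ell}\le8g$. Hence, for $K\ge8$,
$$
\eta(K)\le2\sum_{j:\ \lambda_j<8/K}\lambda_j^{Q-1}\le4\,(8/K)^{Q-1}.
$$

On the other hand, each update leaves $z_j$ with probability at most $\epsilon_j$. Thus $P(z_j,\{z_j\})\ge1-Q\epsilon_j\to1$. An irreducible chain whose holding probability has essential supremum one, and whose stationary distribution is not a point mass, is not geometrically ergodic (Roberts and Tweedie 1996, Theorem 5.1).

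In fact,
$$
\beta(m)\ge\pi\{z_j\}\big(1-mQ\epsilon_j-\pi\{z_j\}\big),\qquad \pi\{z_j\}\ge\lambda_j^{Q-1}/2 .
$$
By choosing the $\epsilon_j$ small, convergence at the threshold can be made arbitrarily slow along a subsequence.

## 5 Concluding remarks

The convergence of the CGS can be quantified without knowing the order of its updates, the lengths of its rounds, or the rates of the samplers obtained by freezing some concliques. By conditioning, the bounds also apply to random schedules that are independent of the initial state and of the randomness used in the updates. They do not cover schedules chosen by looking at the current state.

The exponent $Q-1$ in (2) is optimal. We make no such claim for the power of $K$ in (3) or for the exponent in Theorem 1(c). In a large lattice model, the relevant values of $K$ are typically exponential in $n$, so our results give rates for a fixed model and not polynomial bounds in the sample size. It would be useful to know when the neighborhood structure permits constants independent of $n$.

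## Appendix

### A.1 Two lemmas

Let the distinct letters of a word $w$, in order of first appearance, be $k_1,\dots,k_q$. Put $U_j=\mathcal C_{k_1}\cup\dots\cup\mathcal C_{k_j}$, and fix thresholds $K_2,\dots,K_q\ge1$. Run the sampler along $w$. Just before the first update of $\mathcal C_{k_j}$, for $j\ge2$, *discard* the run if $\rho_{U_{j-1},k_j}>K_j$ at the current state.

**Lemma 1.** *Start at a regular state $x$. From the first update of $\mathcal C_{k_j}$ until the next test, or until the end of the word, the sub-probability distribution of the state over retained runs is at most $K_2\cdots K_j\,\pi_{U_j}(x,\cdot)$.*

*Proof.* After the first update, the distribution is $\pi_{U_1}(x,\cdot)$. An update of a conclique inside $U_j$ preserves $\pi_{U_j}(x,\cdot)$, and hence preserves the bound.

It remains to consider the first update of $\mathcal C=\mathcal C_{k_j}$. Write $U=U_{j-1}$ and $y=(u,x_{-U})$. Under $\pi_U(x,\cdot)$ and $\pi_{U\cup\mathcal C}(x,\cdot)$, the coordinates in $U$ have the respective densities
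$$
f(u)=\frac{p(y)}{Z_U(x)},\qquad\tilde f(u)=\frac{Z_{\mathcal C}(y)}{Z_{U\cup\mathcal C}(x)} .
$$
The density $\tilde f$ is finite almost everywhere, and it is positive wherever $f$ is positive. Thus, $\pi_U(x,\cdot)$-almost surely, $\rho_{U,k_j}(y)=f(u)/\tilde f(u)<\infty$.

The test replaces $f$ by $f\,1\{f\le K_j\tilde f\}\le K_j\tilde f$. The update then draws the coordinates in $\mathcal C$ from their conditional distribution given $u$ under $\pi_{U\cup\mathcal C}(x,\cdot)$. The bound therefore gains the factor $K_j$. ∎

We record two consequences. First, if every threshold equals $K$ and $X_0\sim\pi$, stationarity shows that the run is discarded with probability at most $(q-1)\eta(K)$. For a complete word, this gives
$$
\int_AP_w(x,A)\,\pi(dx)\le K^{Q-1}\pi(A)^2+(Q-1)\eta(K).\tag{4}
$$

Second, put
$$
e_L(x)=\sup_{w\in\mathcal W_1}\big(P_w(x,\cdot)-L\pi\big)^+(\mathcal X).
$$
If $x$ is regular and $K_2\cdots K_Q\le L$, then Lemma 1 gives
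$$
e_L(x)\le\sum_{(k_1,\dots,k_Q)}\ \sum_{j=2}^QK_2\cdots K_{j-1}\ \pi_{U_{j-1}}\big(x,\{\rho_{U_{j-1},k_j}>K_j\}\big),
$$
where the first sum is over permutations. The ratios are almost surely finite, so choosing $K_2,K_3,\dots$ successively shows that
$$
e_L(x)\to0\quad\text{as }L\to\infty,\text{ at every regular }x.\tag{5}
$$
If $\eta(K)=O(K^{-a})$, take $K_j=(MK_2\cdots K_{j-1})^{1/a}$ for $M\ge1$. Each summand then has $\pi$-integral $O(1/M)$, and $K_2\cdots K_Q$ is a fixed positive power of $M$. Hence
$$
\int e_L\,d\pi=O(L^{-c_0})\quad\text{for some }c_0=c_0(a,Q)>0.\tag{6}
$$

**Lemma 2.** *Let $M_0,\dots,M_N$ be real random variables and let $u_0,\dots,u_N$ be real numbers. Suppose that, for all $t$,*
$$
E(M_t-M_0)^2\le d,\qquad|u_t-u_{t-1}|\le\delta,\qquad\Pr(|M_t-u_t|\le\delta)\ge\theta>0 .
$$
*Then $\max_tu_t-\min_tu_t\le6\delta/\theta+6\theta^{-3/2}\sqrt d$.*

*Proof.* Every $u$ between $\min_tu_t$ and $\max_tu_t$ is within $\delta/2$ of some $u_t$. By Chebyshev's inequality, $|M_t-M_0|>\sqrt{2d/\theta}$ has probability at most $\theta/2$. Therefore
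$$
\Pr(|M_0-u|\le\tau)\ge\theta/2,\qquad\text{where }\tau=3\delta/2+\sqrt{2d/\theta}.
$$
The integral of the left side over all real $u$ equals $2\tau$. So the interval has length at most $4\tau/\theta$. ∎

### A.2 Proof of Theorem 3

Fix $K$. For a word of length $N$, write
$$
O(x)=\max_{t,t'}|h_t(x)-h_{t'}(x)|,\qquad D=\|h_0\|^2-\|h_N\|^2 .
$$
We choose finite versions of the $h_t$ such that, for $t\ge1$, the function $h_t$ does not depend on the coordinates in $\mathcal C_{\ell_t}$. Put
$$
a_q=(210q)^qK^{(q^2-1)/2},\qquad b_q=(3q)^{2q}.
$$

We prove the following by induction on $q$. For every set $S$ of $q$ letters, there is a set $B_S$ with $\pi(B_S)\le b_q\eta(K)$ such that
$$
\|O\,1_{B_S^c}\|\le a_q\sqrt D\tag{7}
$$
for all words with letters in $S$ and all $h_0\in L^2(\pi)$. The case $q=Q$ gives (3).

For $q=1$, take $B_S=\emptyset$. For a nonempty word, $O=|h_0-P_\ell h_0|$, so $\|O\|^2=D$.

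Now let $q\ge2$, and put $U=\bigcup_{\ell\in S}\mathcal C_\ell$ and $B'=\bigcup_{\ell\in S}B_{S\setminus\{\ell\}}$.

*Step 1: the exceptional set.* Let $\xi_0=x,\xi_1,\dots,\xi_q$ be the states in one sweep through $S$ in increasing order. Let $F$ be the event that this sweep is discarded, with all thresholds equal to $K$, or that some $\xi_i$, $0\le i\le q$, belongs to $B'$.

Let $B_S$ consist of the nonregular states and the states with $\Pr_x(F)>1/4$. Then $B'\subset B_S$, and $B_S$ does not depend on the word or on $h_0$. If $\xi_0\sim\pi$, then each $\xi_i\sim\pi$. Markov's inequality therefore gives
$$
\pi(B_S)\le4\{(q-1)+(q+1)q\,b_{q-1}\}\,\eta(K)\le b_q\,\eta(K).
$$

A word that omits a letter of $S$ satisfies (7) by induction. We may thus assume that the word contains all of $S$.

*Step 2: cutting the word.* Working from left to right, cut the word into maximal segments that each omit a letter of $S$. There are at least two segments, and any two consecutive segments together contain all of $S$.

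Let $O_j(x)$ be the oscillation of $h_t(x)$ over segment $j$, including both endpoints. Put $\Omega=\max_jO_j$ and $\Omega'=\Omega\,1_{(B')^c}$. The losses of squared norm over the segments add up to $D$, so the induction hypothesis gives
$$
\|\Omega'\|^2\le\sum_j\|O_j1_{(B')^c}\|^2\le a_{q-1}^2D.\tag{8}
$$

Given $t$ and $\ell\in S$, there is a time $t'$ in the same or an adjacent segment with $\ell_{t'}=\ell$. Then $|h_t-h_{t'}|\le2\Omega$, and $h_{t'}$ does not depend on the coordinates in $\mathcal C_\ell$. Consequently, whenever $y$ and $z$ differ only in one conclique indexed by $S$,
$$
\max_t|h_t(y)-h_t(z)|\le2\Omega(y)+2\Omega(z).\tag{9}
$$

*Step 3: a set of states that follows $x$.* Put
$$
\Xi=2\sum_{i=1}^q\{\Omega'(\xi_{i-1})+\Omega'(\xi_i)\},\qquad\delta(x)=4E_x\Xi .
$$
Stationarity, Jensen's inequality and (8) give
$$
\|\delta\|\le16q\,a_{q-1}\sqrt D.\tag{10}
$$

Fix $x\notin B_S$ with $\delta(x)<\infty$. With probability at least $1/2$, the event $F$ does not occur and $\Xi\le\delta(x)$. In that case the sweep is retained, and (9) shows that $\xi_q$ belongs to
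$$
G_x=\{y:\ \max_t|h_t(y)-h_t(x)|\le\delta(x)\}.
$$
Lemma 1 now yields
$$
\pi_U(x,G_x)\ge\theta:=\frac1{2K^{q-1}}.\tag{11}
$$
Also, since $x\notin B'$, we have $|h_t(x)-h_{t-1}(x)|\le\Omega'(x)\le\delta(x)$ for every $t$.

*Step 4: the value at $x$ cannot drift.* For almost every $x$, the function $h_0$ is square integrable under $\pi_U(x,\cdot)$, and the identities $h_t=P_{\ell_t}h_{t-1}$ hold almost surely under that distribution. Fix such an $x$ that is also as in Step 3.

Run the sampler along the given word from $X_0\sim\pi_U(x,\cdot)$, and set $M_t=h_t(X_t)$. Every $X_t$ has distribution $\pi_U(x,\cdot)$, and every update is reversible for this distribution. Therefore
$$
E(M_{t-1}\mid X_t,\dots,X_N)=(P_{\ell_t}h_{t-1})(X_t)=M_t .
$$
Thus $(M_t)$ is a reverse martingale, and
$$
E(M_t-M_0)^2=EM_0^2-EM_t^2\le d(x):=\int(h_0^2-h_N^2)(y)\,\pi_U(x,dy).
$$
Note that $\int d(x)\,\pi(dx)=D$.

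By (11), Lemma 2 applies with $u_t=h_t(x)$. It gives
$$
O(x)\le12K^{q-1}\delta(x)+17K^{3(q-1)/2}\sqrt{d(x)}.
$$
Taking norms over $B_S^c$ and using (10),
$$
\|O\,1_{B_S^c}\|\le\big\{192\,q\,K^{q-1}a_{q-1}+17K^{3(q-1)/2}\big\}\sqrt D\le a_q\sqrt D .
$$
This completes the induction.

*Step 5: convergence.* For an infinite schedule, $\|h_t\|$ decreases to a limit. Apply (3) starting from time $T$, and let the length of the word tend to infinity. This shows that
$$
\int_{\mathcal B_K^c}\sup_{t,t'\ge T}|h_t-h_{t'}|^2\,d\pi\to0\qquad\text{as }T\to\infty .
$$
The integrand decreases in $T$, so $h_t$ is Cauchy almost everywhere outside $\mathcal B_K$. Since $\pi(\mathcal B_K)\to0$, it converges almost everywhere.

For bounded $h_0$, dominated convergence gives convergence in norm. The updates are contractions, so approximation extends this to $L^2$ convergence for $h_0\in L^2(\pi)$, and to $L^1$ convergence for $h_0\in L^1(\pi)$.

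If the schedule is fair, $h_t$ lies in the range of each $P_\ell$ infinitely often. The limit is then fixed by every $P_\ell$, and so is $\mathcal I$-measurable. Since $E_\pi(h_t\mid\mathcal I)$ does not depend on $t$, the limit is $E_\pi(h_0\mid\mathcal I)$. ∎

### A.3 Proof of Theorem 1

(a) Consider a complete word and $0\le h_0\le1$. For each $\ell$, some $h_t$ lies in the range of $P_\ell$. By (3),
$$
\|h_0-P_\ell h_0\|^2\le\|h_0-h_t\|^2\le\Lambda_KD+b\,\eta(K).
$$
The definition of $\alpha$ then gives
$$
\operatorname{Var}_\pi(h_0)\le s\Lambda_KD+\kappa,\qquad\kappa=\alpha(s)+b\,s\,\eta(K).\tag{12}
$$

For $w\in\mathcal W_m$, let $v_j$ be the variance after $j$ of its complete words. Applying (12) to each of these words gives
$$
v_{j+1}-\kappa\le\Big(1-\frac1{s\Lambda_K}\Big)(v_j-\kappa).
$$
Optimizing over $s$ and $K$, we obtain $v_m\le R(m)^2$.

Write $\nu=Lh_0\pi+\nu'$, where $0\le h_0\le1$ and $\nu'=(\nu-L\pi)^+$. Then
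$$
\nu P_w-\pi=L\{h_N-\pi(h_0)\}\pi+\{\nu'P_w-\nu'(\mathcal X)\pi\}.\tag{13}
$$
On any set, the first term has absolute value at most $L\sqrt{v_m}$ and the second at most $\nu'(\mathcal X)$. This proves (1).

For the bound on $\alpha$, let $0\le h\le1$. Telescoping gives $\|h-P^jh\|\le jQ\max_\ell\|h-P_\ell h\|$. Also $\|P^jh-\pi(h)\|^2\le\beta(j)$. Hence
$$
\operatorname{Var}_\pi(h)\le2j^2Q^2\max_\ell\|h-P_\ell h\|^2+2\beta(j).
$$

(b) Suppose that the support is connected, and start at any $x\in\mathcal X$. By induction along the schedule, the coordinates updated so far have a joint density with respect to their product reference measure. The state also remains in $\mathcal X$. After a complete word, its distribution is therefore absolutely continuous with respect to $\pi$.

The $L^1$ convergence in Step 5 now gives total variation convergence for every fair schedule. The convergence is monotone because each update preserves $\pi$. This argument uses the values of the conditional densities only $\pi$-almost everywhere, so it also applies to other versions of them that keep the state in $\mathcal X$.

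The same convergence holds from any state at any later time. Given any finite history, the conditional probability of visiting a set $A$ infinitely often is thus at least $\pi(A)$. If $\pi(A)>0$, Lévy's zero–one law shows that this event has probability one.

For the cyclic schedule, dominated convergence gives $\beta(j)\to0$. By (a), $\alpha(s)\to0$. Choosing first $s$, then $K$, then $m$ large shows that $R(m)\to0$.

Applying (1) to the distribution after the first complete word gives
$$
\Delta_{m+1}(x)\le e_L(x)+L\,R(m).\tag{14}
$$
By (5), $\Delta_m(x)\to0$ at every regular $x$. The sequence decreases because $\mathcal W_{m+1}\subset\mathcal W_m$.

If the support is not connected, take $A\in\mathcal I$ with $0<\pi(A)<1$. Then $P_w(x,A)=1$ for all $w$ and almost every $x\in A$, which rules out convergence.

(c) By (a), $\alpha(s)=O(s^{-a/2})$. Take
$$
K=m^{1/(4Q^2)},\qquad s=m^\sigma,\qquad\sigma=\min\{1/4,\ a/(8Q^2)\}.
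$$
Then $s\Lambda_K=O(m^{1/2})$ and $s\,\eta(K)=O(m^{-a/(8Q^2)})$. Hence $R(m)=O(m^{-c_1})$ for some $c_1=c_1(a,Q)>0$. Integrate (14) with $L=m^{c_1/2}$ and apply (6). ∎

### A.4 Proof of Theorem 2

We use Cheeger's inequality in the following form (Lawler and Sokal 1988, Theorem 2.1). If $T$ is a $\pi$-reversible Markov kernel and
$$
\int_AT(x,A^c)\,\pi(dx)\ge\phi\,\pi(A)\pi(A^c)\qquad\text{for all }A,
$$
then $\langle h,(I-T)h\rangle\ge(\phi^2/8)\operatorname{Var}_\pi(h)$ for all $h\in L^2(\pi)$.

Let $w$ be complete, let $w'$ be its reversal, and put $T=P_wP_{w'}$. This kernel is reversible and is itself the kernel of a complete word. Since $h_N=P_{w'}h_0$, we have $D=\langle h_0,(I-T)h_0\rangle$. For $h_0=1_A$, this equals $\int_AT(x,A^c)\,\pi(dx)$. We bound it below, assuming by symmetry that $0<\epsilon=\pi(A)\le1/2$.

By (2), there is $K_0\ge1$ such that $K^{Q-1}\eta(K)\le1/(16Q)$ for all $K\ge K_0$. Put $\epsilon_0=1/(4K_0^{Q-1})$.

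*Small sets.* If $\epsilon\le\epsilon_0$, apply (4) to $T$ with $K^{Q-1}=1/(4\epsilon)$. This gives
$$
\int_AT(x,A)\,\pi(dx)\le\epsilon/4+\epsilon/4,
$$
so $D\ge\epsilon/2$.

*Large sets.* Connectedness gives $\alpha(s)\to0$, as shown in A.3. Fix $s$ and $K_1$ such that $\alpha(s)+b\,s\,\eta(K_1)\le\epsilon_0/4$. If $\epsilon>\epsilon_0$, then $\operatorname{Var}_\pi(1_A)\ge\epsilon_0/2$, and (12) gives
$$
D\ge\frac{\pi(A)\pi(A^c)}{2s\Lambda_{K_1}} .
$$

Cheeger's inequality therefore applies with $\phi=1/(2s\Lambda_{K_1})$, which does not depend on $w$. For every $h_0\in L^2(\pi)$,
$$
\operatorname{Var}_\pi(h_N)\le r_0^2\operatorname{Var}_\pi(h_0),\qquad r_0^2=1-\frac1{32\,s^2\Lambda_{K_1}^2}.
$$
Reversals of complete words are complete, so this is the asserted variance contraction.

Using this contraction in (13) gives
$$
\Delta_{m+1}(x)\le e_L(x)+L\,r_0^m .
$$
Take $L=r_0^{-m/2}$. By (2), the estimate (6) applies with $a=Q-1$. Hence $\int\Delta_m\,d\pi=O(r_1^m)$ for some $r_1\in[r_0,1)$.

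Choose $r\in(r_1,1)$ and set $G=\sum_{m\ge1}r^{-m}\Delta_m$. Then $G$ is integrable, hence finite almost everywhere, and $\Delta_m\le G\,r^m$. The sharpness assertion was proved in Section 4.2. ∎

## References

Amemiya, I., and T. Ando. 1965. "Convergence of Random Products of Contractions in Hilbert Space." *Acta Scientiarum Mathematicarum (Szeged)* 26: 239–44.

Bauschke, H. H. 1995. "A Norm Convergence Result on Random Products of Relaxed Projections in Hilbert Space." *Transactions of the American Mathematical Society* 347: 1365–73.

Berti, P., L. Pratelli, and P. Rigo. 2008. "Trivial Intersection of σ-Fields and Gibbs Sampling." *Annals of Probability* 36: 2215–34.

Blanca, A., and M. T. Rafid. 2026. "Optimal Mixing of the Systematic Scan Dynamics via Approximate Tensorization of Entropy." arXiv:2609.05750.

Burkholder, D. L., and Y. S. Chow. 1961. "Iterates of Conditional Expectation Operators." *Proceedings of the American Mathematical Society* 12: 490–95.

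Chlebicka, I., K. Łatuszyński, and B. Miasojedow. 2025. "Solidarity of Gibbs Samplers: The Spectral Gap." *Annals of Applied Probability*. arXiv:2304.02109.

Delyon, B., and F. Delyon. 1999. "Generalization of von Neumann's Spectral Sets and Integral Representation of Operators." *Bulletin de la Société Mathématique de France* 127: 25–41.

Diaconis, P., K. Khare, and L. Saloff-Coste. 2010. "Stochastic Alternating Projections." *Illinois Journal of Mathematics* 54: 963–79.

Forré, P. 2026. "A Direct Route to Markov Chain Convergence via Asymptotic Equivalence with the Target." arXiv:2608.03353.

Gaitonde, J., and E. Mossel. 2024. "Comparison Theorems for the Mixing Times of Systematic and Random Scan Dynamics." arXiv:2410.11136.

Geman, S., and D. Geman. 1984. "Stochastic Relaxation, Gibbs Distributions, and the Bayesian Restoration of Images." *IEEE Transactions on Pattern Analysis and Machine Intelligence* 6: 721–41.

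Kaplan, A., M. S. Kaiser, S. N. Lahiri, and D. J. Nordman. 2018. "Simulating Markov Random Fields with a Conclique-Based Gibbs Sampler." arXiv:1808.04739.

Kirchheim, B., E. Kopecká, and S. Müller. 2009. "Do Projections Stay Close Together?" *Journal of Mathematical Analysis and Applications* 350: 859–71.

Kopecká, E., and V. Müller. 2014. "A Product of Three Projections." *Studia Mathematica* 223: 175–86.

Lan, G., Z.-C. Hu, and W. Sun. 2019. "Products of Conditional Expectation Operators: Convergence and Divergence." arXiv:1903.03917.

Lawler, G. F., and A. D. Sokal. 1988. "Bounds on the $L^2$ Spectrum for Markov Chains and Markov Processes: A Generalization of Cheeger's Inequality." *Transactions of the American Mathematical Society* 309: 557–80.

Liu, J. S., W. H. Wong, and A. Kong. 1995. "Covariance Structure and Convergence Rate of the Gibbs Sampler with Various Scans." *Journal of the Royal Statistical Society, Series B* 57: 157–69.

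Paszkiewicz, A. 2012. "The Amemiya–Ando Conjecture Falls." arXiv:1203.3354.

Roberts, G. O., and A. F. M. Smith. 1994. "Simple Conditions for the Convergence of the Gibbs Sampler and Metropolis–Hastings Algorithms." *Stochastic Processes and Their Applications* 49: 207–16.

Roberts, G. O., and R. L. Tweedie. 1996. "Geometric Convergence and Central Limit Theorems for Multidimensional Hastings and Metropolis Algorithms." *Biometrika* 83: 95–110.

Röckner, M., and F.-Y. Wang. 2001. "Weak Poincaré Inequalities and $L^2$-Convergence Rates of Markov Semigroups." *Journal of Functional Analysis* 185: 564–603.

Sakai, M. 1995. "Strong Convergence of Infinite Products of Orthogonal Projections in Hilbert Space." *Applicable Analysis* 59: 109–20.

Schervish, M. J., and B. P. Carlin. 1992. "On the Convergence of Successive Substitution Sampling." *Journal of Computational and Graphical Statistics* 1: 111–27.

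Tierney, L. 1994. "Markov Chains for Exploring Posterior Distributions." *Annals of Statistics* 22: 1701–28.
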